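# When Iterative Regularization and Inverse Scale Space Solve a Penalized Least Squares Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bregman iteration turns wavelet soft shrinkage into firm shrinkage, and its continuous limit, the inverse scale space flow, gives hard shrinkage. Both rules minimize the squared error plus a nonconvex penalty. We ask for which other regularizers this happens, and give a complete answer for densely defined lower semicontinuous seminorms on a Hilbert space that satisfy a Poincaré inequality. Suppose that one iterate after the first, or the flow at one time, minimizes the squared error plus some fixed penalty for all data. Then every subgradient of minimal norm must be a nonlinear eigenvector. Conversely, under that condition all iterates and the flow are global minimizers, and we identify the penalties. For the flow the penalty is the squared norm of the minimal subgradient. Total variation on an interval satisfies the condition. For total variation on a planar domain no penalty exists. We also treat the smoothed $\ell^1$ norm of a finite dictionary: its flow has a penalty at all times if and only if any two atoms are parallel or orthogonal.**

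***Index Terms*— Iterative regularization method, inverse scale space methods, Bregman distance, proximity operator, nonconvex penalty, total variation, wavelet shrinkage.**

## I. Introduction

VARIATIONAL denoising methods, such as the total variation (TV) model of [1], are defined by the energy they minimize. The iterative regularization method (IRM) [2] and the inverse scale space (ISS) flow [3] restore the contrast that such models lose, but they are defined by a recursion and by an evolution equation.

Xu and Osher [4] solved both for the $\ell^1$ norm of orthonormal wavelet coefficients, and found firm shrinkage [5] and hard shrinkage. These rules are again minimizers, for the minimax concave penalty [6] and for the $\ell^0$ penalty. In this case, then, Bregman iteration amounts to exchanging a convex penalty for a nonconvex one. Is the same true for TV, or for a nonorthogonal basis? If so, what is the new penalty?

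The closest earlier results are those of Burger et al. [7] and Bungert et al. [8]. They show that if minimal subgradients are eigenvectors, then ISS can be computed from the gradient flow or from the variational method. A related link with two-step debiasing is given in [9]. These are sufficient conditions for relations between given methods, whereas our question allows an arbitrary unknown penalty. Gribonval and Nikolova [10] characterized the maps that admit a penalty and showed that certain explicit shrinkage rules admit none. We know of no such analysis for IRM or ISS, which in general have no closed form.

Our main result is that, for seminorms with a Poincaré inequality, the eigenvector condition of [8] is forced by the existence of any penalty for a single iterate $k\ge2$, or for the flow at a single time. It is also sufficient.

Sections II and III review the two methods and their relation with penalized least squares. Section IV gives the characterization and the penalties. Section V shows that the answer changes under the $\epsilon$-smoothing used in [4]. Section VI applies the results to Riesz bases and to TV.

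## II. Iterative Regularization, Inverse Scale Space and Minimal Subgradients

Let $H$ be a real Hilbert space. Except in Section V, we assume:

**(A)** $J:H\to[0,\infty]$ is convex, lower semicontinuous, absolutely one-homogeneous and finite on a dense set. For some $c>0$ we have $J(v)\ge c\,\mathrm{dist}(v,\ker J)$ for all $v$, where $\ker J=\{J=0\}$.

This covers every seminorm on $\mathbb R^d$, the $\ell^1$ norm on $\ell^2$, and TV on $L^2$ of a bounded connected Lipschitz domain in dimension one or two. Both methods reproduce the component of the data in $\ker J$ and act independently on the rest. In the general proofs we therefore restrict to $(\ker J)^\perp$. The closed convex set $K=\partial J(0)$ then contains the ball of radius $c$ about $0$.

Let $N(p)$ be the normal cone of $K$ at $p\in K$. It is a closed convex cone, and
$$p\in\partial J(v)\iff v\in N(p)\iff \langle p,v\rangle=J(v).$$
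Let $P$ be the projection onto $K$, and put
$$S_\tau f=\operatorname*{argmin}_v\Big\{\tfrac12\|f-v\|^2+\tau J(v)\Big\},\qquad S=S_1=I-P.$$
Thus $Sx\in N(Px)$, and $P(p+n)=p$ whenever $n\in N(p)$.

Given data $f$ and $\lambda>0$, IRM starts from $p^{(0)}=0$ and computes
$$u^{(k)}=\operatorname*{argmin}_v\Big\{J(v)-\langle p^{(k-1)},v\rangle+\tfrac\lambda2\|f-v\|^2\Big\},\qquad p^{(k)}=p^{(k-1)}+\lambda(f-u^{(k)}).$$
Equivalently,
$$\lambda u^{(k)}=S(p^{(k-1)}+\lambda f),\qquad p^{(k)}=P(p^{(k-1)}+\lambda f).\tag{1}$$
The ISS flow is
$$\dot p=f-u,\qquad u\in N(p),\qquad p(0)=0.\tag{2}$$
By [11, Theorem 3.1] it has a unique Lipschitz solution $p$, with $\|\dot p\|\le\|f\|$ and a right derivative that exists everywhere and is right-continuous. We set $u(t)=f-\dot p(t+)$, and write $u(t;f)$, $p(t;f)$ to show the data. Uniqueness gives, for $s>0$,
$$p(t;sf)=p(st;f),\qquad u(t;sf)=s\,u(st;f).\tag{3}$$

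Denote by $\partial^0J(v)$ the element of least norm in $\partial J(v)$, with $\|\partial^0J(v)\|=\infty$ if $\partial J(v)$ is empty. The eigenvector condition is:

**(E)** Whenever $\partial J(v)\neq\emptyset$, the vector $q=\partial^0J(v)$ satisfies $q\in\partial J(q)$, that is, $J(q)=\|q\|^2$.

We recall what is known under (E). Let $w(\tau)$ be the gradient flow of $J$ starting at $f$, and let $\xi(\tau)=\partial^0J(w(\tau))=-\dot w(\tau+)$. By [8, Theorem 4.5 and Proposition 3.6],
$$w(\tau)=S_\tau f,\qquad \xi(\sigma)\in\partial J(w(\tau))\subset\partial J(\xi(\tau))\quad\text{for }0<\sigma\le\tau.\tag{4}$$

## III. Shrinkage and the Relation with Penalized Least Squares

We call a map $T:H\to H$ *variational* if there is a function $R:H\to(-\infty,\infty]$, not identically $\infty$, such that
$$T(f)\in\operatorname*{argmin}_v\Big\{\tfrac12\|f-v\|^2+R(v)\Big\}\quad\text{for every }f\in H.\tag{5}$$
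No convexity, homogeneity or regularity is required of $R$. It may depend on $k$, $\lambda$ or $t$, but not on $f$.

By [10, Theorem 1], $T$ is variational if and only if $T(f)\in\partial\Phi(f)$ for all $f$, for some convex lower semicontinuous $\Phi$. Given $R$, one takes
$$\Phi(f)=\sup_v\Big\{\langle f,v\rangle-\tfrac12\|v\|^2-R(v)\Big\}.$$
If $T$ is continuous, then $\Phi$ is $C^1$ and $T=\nabla\Phi$ [10, Corollary 1]. In all cases $T$ determines $\Phi$ up to a constant, by integration along segments. So it also determines $R$, up to a constant, on the range of $T$.

For $J=\|\cdot\|_1$, the iterate $u^{(k)}$ is firm shrinkage with thresholds
$$\alpha=\frac1{k\lambda},\qquad \beta=\frac1{(k-1)\lambda},\tag{6}$$
and $u(t)$ is hard shrinkage with threshold $1/t$ [4]. Their penalties can be written without coordinates. The minimax concave penalty is $\alpha(J-M_\beta)$, where
$$M_\beta(v)=\min_y\Big\{J(y)+\frac1{2\beta}\|v-y\|^2\Big\}$$
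is the Moreau envelope. Selesnick [12] proposed this expression as a nonconvex model for TV. The number of nonzero coefficients of $v$ is $\|\partial^0J(v)\|^2$. We shall see that if IRM and ISS have penalties at all, these two expressions give them.

## IV. Iterative Regularization as a Variational Method

**Theorem 1.** *Let $J$ satisfy (A). The following are equivalent:*

*(a) condition (E) holds;*

*(b) the map $f\mapsto u^{(k)}$ is variational for one pair $k\ge2$, $\lambda>0$;*

*(c) the map $f\mapsto u(t)$ is variational for one $t>0$.*

*If they hold, then for all $f\in H$, $k\ge2$ and $\lambda>0$, with $\alpha,\beta$ as in (6), $u^{(k)}$ is the unique minimizer of*
$$\tfrac12\|f-v\|^2+\alpha\big(J(v)-M_\beta(v)\big).\tag{7}$$
*Moreover, for all $t>0$, $u(t)$ is a global minimizer of*
$$\|f-v\|^2+t^{-2}\|\partial^0J(v)\|^2,\tag{8}$$
*and the minimum value is $\|f-S_{1/t}f\|^2$.*

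The main implications, (b)$\Rightarrow$(a) and (c)$\Rightarrow$(a), are proved in the appendix. In the rest of this section we assume (E) and prove the statements about (7) and (8), which imply (b) and (c).

**Remark.** *The proof of (b)$\Rightarrow$(a) uses only that $f\mapsto u^{(k)}$ is a gradient. A Lipschitz field on $\mathbb R^d$ whose Jacobian is symmetric almost everywhere is a gradient. Hence, if (E) fails in finite dimensions, every iterate after the first has a nonsymmetric Jacobian on a set of positive measure.*

### A. The penalty of the iterates

Put
$$p(t)=P(tf)=t\big(f-w(1/t)\big),\qquad \hat u(t)=w(1/t)+t^{-1}\xi(1/t).$$
Then $\dot p=f-\hat u$ almost everywhere. The vector $p(t)$ is the mean of $\xi$ over $(0,1/t)$, taken as a limit at $0$. Since subdifferentials are closed and convex, (4) gives
$$w(\tau),\ \xi(\tau)\in N(p(t))\qquad\text{for }\tau\ge1/t.\tag{9}$$
In particular $\hat u(s)\in N(p(t))$ for $s\le t$. Taking $s=t$, we see that $p$ solves (2) and that $u=\hat u$ almost everywhere. This is [8, Theorem 4.6].

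Next, for $k\ge2$,
$$p((k-1)\lambda)+\lambda f=p(k\lambda)+\int_{(k-1)\lambda}^{k\lambda}\hat u(s)\,ds,$$
and the integral lies in $N(p(k\lambda))$. Since $p^{(1)}=p(\lambda)$, induction in (1) gives $p^{(k)}=p(k\lambda)$ and
$$u^{(k)}=k\,w(\alpha)-(k-1)\,w(\beta).\tag{10}$$
Such combinations of two proximity operators were proposed in [13] as an extension of firm shrinkage.

Let $\zeta=(w(\alpha)-w(\beta))/(\beta-\alpha)$ be the mean of $\xi$ over $(\alpha,\beta)$. By (4), $\zeta\in\partial J(w(\beta))$. Since $k=\beta/(\beta-\alpha)$, formula (10) reads
$$u^{(k)}=w(\beta)+\beta\zeta=w(\alpha)+\alpha\zeta.$$
The first expression shows that $S_\beta u^{(k)}=w(\beta)$, so $\nabla M_\beta(u^{(k)})=\zeta$. The second then gives
$$f-u^{(k)}+\alpha\nabla M_\beta(u^{(k)})=f-w(\alpha)=\alpha p^{(k)}\in\alpha\,\partial J(u^{(k)}).$$
This is the optimality condition of (7). That functional is strongly convex, because $\nabla M_\beta$ is $1/\beta$-Lipschitz and $\alpha<\beta$ (cf. [12]). Hence $u^{(k)}$ is its unique minimizer.

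### B. Limiting case

The functional (8) is not convex in general, so we bound it from below directly. Let $\tau=1/t$, $w=w(\tau)$, $\xi=\xi(\tau)$ and $p=p(t)$, so that $f=w+\tau p$. For any $v$ and any $q\in\partial J(v)$, expanding the squares gives
$$\|f-v\|^2+\tau^2\|q\|^2=\tau^2\|p\|^2+\|f-v+\tau q-\tau p\|^2+2\tau\langle p-q,w-v\rangle.$$
The last term is nonnegative by monotonicity of $\partial J$. So (8) is at least $\tau^2\|p\|^2=\|f-S_\tau f\|^2$.

Now take $v=\hat u(t)=w+\tau\xi$. Both $w$ and $\xi$ lie in $N(\xi)$, hence $\xi\in\partial J(v)$. By (9) and (E), $\langle p,\xi\rangle=J(\xi)=\|\xi\|^2$. The value of (8) at $v$ is therefore at most
$$\tau^2\|p-\xi\|^2+\tau^2\|\xi\|^2=\tau^2\|p\|^2.$$

This proves the claim for almost every $t$. It extends to every $t$, because $u$ is right-continuous, the minimum value is continuous in $t$, and $\|\partial^0J(\cdot)\|$ is lower semicontinuous. The last fact holds since the graph of $\partial J$ is sequentially closed under strong–weak convergence.

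## V. Regularized Inverse Scale Space

In [4] the absolute value is also replaced by $F_\epsilon(s)=\sqrt{s^2+\epsilon}$, and the role of $\epsilon$ and of the basis is left for later study. Let $\psi_1,\dots,\psi_M$ be nonzero vectors, called atoms, that span $\mathbb R^d$. Put
$$J_\epsilon(u)=\sum_jF_\epsilon(\langle u,\psi_j\rangle),\qquad K=\sum_j[-1,1]\,\psi_j.$$
The Hessian
$$\nabla^2J_\epsilon(u)=\sum_jF_\epsilon''(\langle u,\psi_j\rangle)\,\psi_j\psi_j^T$$
is positive definite, and $J_\epsilon-\langle p,\cdot\rangle$ is coercive for $p\in\operatorname{int}K$. So $\nabla J_\epsilon$ is an analytic diffeomorphism of $\mathbb R^d$ onto $\operatorname{int}K$. Let $U$ be its inverse, and let $B=DU$, which is symmetric and positive definite. The regularized flow is
$$\dot p=f-U(p),\qquad p(0)=0,\qquad u=U(p).\tag{11}$$
Since $\|f-u\|$ does not increase, the solution is global. It is analytic in $(t,f)$ on a neighborhood of $[0,\infty)\times\mathbb R^d$.

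**Theorem 2.** *Let $\epsilon>0$. If any two atoms are parallel or orthogonal, then the map $f\mapsto u(t)$ defined by (11) is variational for every $t>0$. Otherwise it is variational for at most finitely many $t$ in each bounded interval.*

In the first case (11) splits, in an orthonormal basis, into scalar equations. By comparison of solutions, each coordinate of $u(t)$ is a continuous increasing function of the same coordinate of $f$. So $f\mapsto u(t)$ is the gradient of a convex function, and is variational.

For the converse, let $d\ge2$ and suppose that the variational times accumulate in $[0,\infty)$. The Jacobian $D_fu(t;f)$ is symmetric at these times, and by analyticity at all times. We show in two steps that nonparallel atoms are orthogonal.

### A. Commuting Hessians

For $x\in\operatorname{int}K$, the function $y(s)=p(st;x/t)$ solves $y'=x-tU(y)$, $y(0)=0$. This equation depends smoothly on $(x,t)$ up to $t=0$, where $y(s)=sx$. Hence
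$$D_x\big[u(t;x/t)\big]=B(y(1))\Big(I-t\int_0^1sB(sx)\,ds+O(t^2)\Big).$$
Both the left side and $B(y(1))$ are symmetric. Taking antisymmetric parts, dividing by $t$ and letting $t\to0$, we find that $B(x)$ commutes with $\int_0^1sB(sx)\,ds$.

Now fix $x\in K$ and let $Y(r)=\int_0^rsB(sx)\,ds$ for $0<r<1$. Applied at the point $rx$, the last conclusion says that $Y(r)$ commutes with $Y'(r)=rB(rx)$. A symmetric analytic family with this property has constant eigenprojections [14]. We include the argument.

By Rellich's theorem [15, Chapter II], $Y=\sum_i\mu_i\Pi_i$ with analytic $\mu_i$ and analytic orthogonal projections $\Pi_i$ summing to $I$, where the $\mu_i$ are distinct outside a discrete set. Off that set, $Y'$ commutes with each $\Pi_i$. Differentiating $Y\Pi_i=\mu_i\Pi_i$ and multiplying on the left by $\Pi_j$, $j\ne i$, gives $(\mu_j-\mu_i)\Pi_j\Pi_i'=0$. So $\Pi_i'=\Pi_i\Pi_i'$, and by transposition $\Pi_i'=\Pi_i'\Pi_i$. Then $\Pi_i'=(\Pi_i^2)'=2\Pi_i'$, and $\Pi_i$ is constant.

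It follows that the matrices $B(rx)$, $0<r<1$, commute with each other.

### B. Behavior near a facet

Let $\nu$ be a normal to a hyperplane spanned by atoms, and let $Z=\{j:\psi_j\perp\nu\}$. The facet of $K$ with outer normal $\nu$ is $b+K_Z$, where
$$b=\sum_{j\notin Z}\operatorname{sign}\langle\psi_j,\nu\rangle\,\psi_j,\qquad K_Z=\sum_{j\in Z}[-1,1]\,\psi_j.$$
Take $x$ in its relative interior and put $s_j(r)=\langle U(rx),\psi_j\rangle$, so that $rx=\sum_jF_\epsilon'(s_j)\psi_j$.

Let $r\to1$. Taking the inner product with $\nu$ shows that $F_\epsilon'(s_j)\to\operatorname{sign}\langle\psi_j,\nu\rangle$ for $j\notin Z$. For these $j$, therefore, $F_\epsilon''(s_j)\to0$. It also follows that $\sum_{j\in Z}F_\epsilon'(s_j)\psi_j\to x-b$, a point in the relative interior of $K_Z$. By the diffeomorphism property applied in $\nu^\perp$, the $s_j$ with $j\in Z$ have finite limits. Thus
$$B(rx)^{-1}\to\sum_{j\in Z}c_j\psi_j\psi_j^T,\qquad c_j>0.$$

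This limit has kernel $\mathbb R\nu$ and commutes with every $B(rx)^{-1}$. So $\nu$ is an eigenvector of every $B(rx)^{-1}$. The points $rx$ fill an open set. By analyticity, $\nu$ is an eigenvector of $\nabla^2J_\epsilon(u)$ for all $u\in\mathbb R^d$.

Given an atom $\psi_i$, choose $v\perp\psi_i$ that is orthogonal to no atom except those parallel to $\psi_i$. As $s\to\infty$, $\nabla^2J_\epsilon(sv)$ tends to a positive multiple of $\psi_i\psi_i^T$. Hence every atom is parallel or orthogonal to $\nu$.

Finally, complete two nonparallel atoms $\psi_1,\psi_2$ to a basis of atoms, and take $\nu$ orthogonal to all its members except $\psi_1$. Then $\psi_1$ is not orthogonal to $\nu$, so it is parallel to $\nu$ and orthogonal to $\psi_2$. This proves Theorem 2.

## VI. Examples

By Theorem 1 it suffices to test (E), which involves neither the data nor the iteration.

**Riesz bases.** Let $J(v)=\sum_j|\langle v,\psi_j\rangle|$ with finitely many linearly independent $\psi_j$, and let $G$ be their Gram matrix. *Then IRM for $k\ge2$ and ISS are variational if and only if*
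$$G_{ii}\ge\sum_{j\ne i}|G_{ij}|\quad\text{for all }i.\tag{12}$$

That (12) implies (E) is due to [7]. Indeed, write $\partial^0J(v)=\sum_j z_j\psi_j$ with $|z_j|\le1$. If $|z_i|<1$, minimality gives $(Gz)_i=0$. If $|z_i|=1$, then (12) gives $z_i(Gz)_i\ge0$. In both cases $z_i(Gz)_i=|(Gz)_i|$, and summing gives (E).

Conversely, every sign vector $z$ gives the only subgradient $\sum_j z_j\psi_j$ at some $v$. So (E) forces $z_i(Gz)_i\ge0$ for all $i$. Choosing $z_i=1$ and $z_jG_{ij}=-|G_{ij}|$ for $j\ne i$ gives (12).

Discrete one-dimensional TV satisfies (12). With three or more samples, however, adjacent difference vectors are neither parallel nor orthogonal. Theorem 2, applied on the signals of mean zero, shows that any smoothing $\epsilon>0$ destroys the penalty of the flow, except possibly at isolated times.

**TV on an interval.** Let $H=L^2(0,1)$. Condition (E) is known here [8], and we repeat the computation to obtain the penalty. For $v\in BV$, let $A_\pm\subset[0,1]$ be the supports of the positive and negative parts of $Dv$. Then
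$$\partial J(v)=\{-z':\ z\in H_0^1(0,1),\ |z|\le1,\ z=\pm1\text{ on }A_\pm\}.$$
This set is nonempty exactly when $A_+$, $A_-$ and $\{0,1\}$ are disjoint. The minimal $z$ then interpolates linearly between these sets. It has finitely many kinks, which are concave where $z=1$ and convex where $z=-1$. So $J(-z')=\int z\,d(-z'')=\int (z')^2$, which is (E).

The function $z$ is nonconstant only on the plateaus where $v$ has a local extremum. For nonconstant $v$ these are two end plateaus $I_0,I_{n+1}$ and interior plateaus $I_1,\dots,I_n$. *Hence the ISS solution $u(t)$ is a global minimizer of*
$$\int_0^1(f-v)^2\,dx+\frac1{t^2}\Big(\frac1{|I_0|}+\frac1{|I_{n+1}|}+\sum_{i=1}^n\frac4{|I_i|}\Big).$$
The bracket is $0$ for constant $v$, and $\infty$ unless $v$ consists of finitely many monotone pieces that begin and end with plateaus of positive length. The penalty ignores the heights of the extrema and sees only their widths. This explains variationally why the flow loses no contrast.

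**TV in the plane.** *For isotropic TV on a bounded connected Lipschitz domain $\Omega\subset\mathbb R^2$, no IRM iterate with $k\ge2$ is variational, and ISS is variational at no time $t>0$.*

Condition (E) is invariant under translating and dilating $\Omega$. So we may assume, in polar coordinates, that $\Omega\supset\{r\le4\}$. For $m\ge2$ let
$$\rho_m=r+m^{-2}\cos m\theta,\qquad v_m=\min\{3,\max\{1,\rho_m\}\}.$$
Take $\chi\in C_c^\infty(0,4)$ with $0\le\chi\le1$ and $\chi=1$ on $[3/4,13/4]$. Then
$$-\operatorname{div}\big(\chi(r)\nabla\rho_m/|\nabla\rho_m|\big)\in\partial J(v_m).$$
On the support of $\chi$ we have $|\nabla\rho_m|\ge1$, and $\rho_m$ is bounded in $C^2$. So $q_m=\partial^0J(v_m)$ is bounded in $L^2$.

On the annulus $3/2<r<5/2$, $v_m=\rho_m$ is smooth with nonvanishing gradient. Varying $v_m$ by test functions supported there shows that every subgradient, and in particular $q_m$, equals
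$$-\operatorname{div}\frac{\nabla\rho_m}{|\nabla\rho_m|}=-\frac1r+\frac{\cos m\theta}{r^2}+O(m^{-2})$$
on the annulus. Hence $J(q_m)\to\infty$. This contradicts $J(q_m)=\|q_m\|^2$, so (E) fails.

The same conclusion holds for anisotropic TV on any pixel grid of size at least $2\times3$. Let $j$ be a corner and $i$ a neighbor of degree three. Choose $v$ with distinct values such that $v_i>v_j$, the other neighbors of $i$ lie above $v_i$, and the other neighbor of $j$ lies below $v_j$. The only subgradient $q$ has $q_i=-1<0=q_j$. In the sum over edges
$$J(q)-\|q\|^2=\sum_{a\sim b}\big(|q_a-q_b|-\operatorname{sign}(v_a-v_b)(q_a-q_b)\big)$$
all terms are nonnegative, and the edge $ij$ contributes $2$.

## VII. Conclusion

For seminorms satisfying (A), the passage from soft to firm and hard shrinkage found in [4] extends, as a change of penalty, exactly to those whose minimal subgradients are eigenvectors. The penalties are then (7) and (8). One-dimensional TV belongs to this class. Planar TV, for which IRM was designed, does not: no choice of penalty in (5) reproduces its later iterates or its flow.

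These results concern the squared error and a fixed iteration count or time. They do not cover other fidelity terms or data-dependent stopping rules. We also have not decided whether the isolated exceptional times allowed by Theorem 2 can occur.

## Appendix: The Proof of Theorem 1

It remains to prove (b)$\Rightarrow$(a) and (c)$\Rightarrow$(a). Each is reduced to the following property of $K$: for some $a>1$,
$$N(p)\subset N(P(ap))\qquad\text{for all }p\in K.\tag{13}$$

**(1) Property (13) implies (E).** Let $x\in H$, $p=Px$ and $q=P(ap)$. By (13),
$$ax-q=(ap-q)+a(x-p)\in N(q).$$
So $P(ax)=P(aPx)$ for all $x$.

Suppose $\partial J(v)\ne\emptyset$. The vector $P(tv)=t(v-S_{1/t}v)$ is the Yosida approximation of $\partial J$ at $v$. It converges strongly to $q_0=\partial^0J(v)$ as $t\to\infty$ [11, Proposition 2.6]. Putting $x=tv$ and passing to the limit gives $q_0=P(aq_0)$. Hence $(a-1)q_0\in N(q_0)$, which is (E).

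**(2) Statement (b) implies (13).** By (1), rescaling the data and the iterates reduces us to $\lambda=1$. The map $f\mapsto u^{(k)}$ is Lipschitz, so it equals $\nabla\Phi$ for a $C^1$ function $\Phi$. Put
$$m=k-1,\qquad a=k/m,\qquad \delta=c/k^2,\qquad \mathcal O=\{x:\|Sx\|<\delta\}.$$

*(i) Data for which the iterate is explicit.* For $x\in\mathcal O$ consider the data $g(x)=x/m+Sx$. Since $mg(x)=Px+kSx$, we have $P(mg(x))=Px$. Also
$$(m-1)g(x)=\Big(1-\frac1m\Big)Px+\frac1m\,k(m-1)Sx\in K,$$
because $\|k(m-1)Sx\|<c$. So (1) gives $p^{(j)}=jg(x)$ for $j\le m-1$, and then $p^{(m)}=Px$. Since $Px+g(x)=ax$, we obtain
$$\nabla\Phi(g(x))=S(ax),\qquad x\in\mathcal O.\tag{14}$$

*(ii) An exact differential.* The function $\phi(x)=\frac12\|Sx\|^2$ is $C^1$ with gradient $S$. Define
$$\Gamma(x)=\frac1k\phi(ax)+a\big(\langle x,Sx\rangle-\phi(x)\big)-\Phi(g(x)).$$
Let $x(s)$ be a locally Lipschitz curve in $\mathcal O$, and let $n(s)=Sx(s)$. By (14), for almost every $s$,
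$$\frac{d}{ds}\Gamma(x)=\frac1m\langle S(ax),\dot x\rangle+a\langle x,\dot n\rangle-\Big\langle S(ax),\frac{\dot x}m+\dot n\Big\rangle=\langle P(ax),\dot n\rangle.\tag{15}$$
In particular $\Gamma$ is constant on $K$. We adjust the constant in $\Phi$ so that $\Gamma=0$ on $K$.

Fix $p\in K$ and $n_0\in N(p)$. As (13) is an inclusion of cones, we may scale $n_0$ so that $2J(n_0)+\|n_0\|^2<\delta^2$. Let $x_0=p+n_0$. We compute $\Gamma(x_0)$ along two curves. Along the segment $p+sn_0$, (15) gives
$$\Gamma(x_0)=\int_0^1\langle P(ap+asn_0),n_0\rangle\,ds.\tag{16}$$

*(iii) A second curve.* Let $x_*=p/a\in K$ and $0<\eta<1$. The map $S+\eta I$ is Lipschitz and strongly monotone, so it is bijective with a Lipschitz inverse. Hence
$$\frac d{ds}(Sx+\eta x)=-(x-x_*),\qquad x(0)=x_0,$$
has a locally Lipschitz solution for all $s\ge0$. Consider
$$\begin{aligned}V(x)&=\langle x-x_*,Sx\rangle-\phi(x)+\tfrac\eta2\|x-x_*\|^2\\&=\langle Px-x_*,Sx\rangle+\tfrac12\|Sx\|^2+\tfrac\eta2\|x-x_*\|^2.\end{aligned}$$
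Since $x_*\in K$, we have $\langle Px-x_*,Sx\rangle\ge0$ and $\|Sx\|\le\|x-x_*\|$. Therefore
$$\tfrac12\|Sx\|^2+\tfrac\eta2\|x-x_*\|^2\le V(x)\le2\|x-x_*\|^2.$$
Along the curve,
$$\frac{d}{ds}V=\langle x-x_*,\dot n+\eta\dot x\rangle=-\|x-x_*\|^2.$$
So $V$ decays exponentially and $x(s)\to x_*$. For small $\eta$,
$$V(x_0)=(1-1/a)J(n_0)+\tfrac12\|n_0\|^2+\tfrac\eta2\|x_0-x_*\|^2<\tfrac12\delta^2,$$
so the curve stays in $\mathcal O$.

Let $h(x)=\frac a2\|x\|^2-\frac1a\phi(ax)-\langle p,x\rangle$, whose gradient is $P(ax)-p$. Put
$$W(x)=\Gamma(x)-\langle p,Sx\rangle+\eta h(x).$$
By (15), $p=P(ax_*)$ and the monotonicity of $P$,
$$\frac{d}{ds}W=\langle P(ax)-p,\dot n+\eta\dot x\rangle=-\langle P(ax)-P(ax_*),x-x_*\rangle\le0.$$
Thus $W(x_0)\ge W(x_*)=\eta h(x_*)$. Letting $\eta\to0$ gives
$$\Gamma(x_0)\ge\langle p,n_0\rangle=J(n_0).\tag{17}$$

*(iv) Comparison.* The integrand in (16) is continuous, and it is at most $J(n_0)$ because $P$ takes values in $K$. By (17) it equals $J(n_0)$ for every $s$. At $s=0$ this says $n_0\in N(P(ap))$, which is (13).

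**(3) Statement (c) implies (13).** By (3) we may take $t=1$. Let $\Phi$ be convex with $u(1;f)\in\partial\Phi(f)$ and $\Phi(0)=0$. Since $u(1;0)=0$ and $\|u(1;f)\|\le2\|f\|$, we have $0\le\Phi(f)\le2\|f\|^2$. So
$$\Theta(f)=\int_0^1s^{-2}\Phi(sf)\,ds$$
is finite, convex and nonnegative. By (3), $u(s;f)$ is a subgradient of $s^{-2}\Phi(s\,\cdot)$ at $f$. Integrating in $s$ gives
$$r(f):=f-p(1;f)=\int_0^1u(s;f)\,ds\in\partial\Theta(f).$$
Monotonicity of $N$ shows that $p(1;\cdot)$ is nonexpansive. So $r$ is Lipschitz, and $\Theta$ is $C^1$ with gradient $r$. Fix $f$, and let $q=Pf$ and $\ell=\|f-q\|$.

*(i) A lower bound.* Since $p(1;x)\in K$, we have $\|\nabla\Theta(x)\|\ge\operatorname{dist}(x,K)$ for all $x$. If $\ell>0$, follow the unit-speed descent curve $\dot x=-r(x)/\|r(x)\|$ from $x(0)=f$. It exists for $0\le s<\ell$, since $\operatorname{dist}(x(s),K)\ge\ell-s$. Along it $\Theta$ decreases at rate at least $\ell-s$. As $\Theta\ge0$, we get, also when $\ell=0$,
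$$\Theta(f)\ge\tfrac12\ell^2.\tag{18}$$

*(ii) An identity.* Write $p(s)=p(s;f)$ and $u(s)=u(s;f)$. By (3), $r(sf)=sf-p(s)$, so
$$\Theta(f)=\int_0^1\langle r(sf),f\rangle\,ds=\tfrac12\|f\|^2-\int_0^1\langle p(s),f\rangle\,ds.$$
We evaluate the last integral by the computation used in regret bounds for projected gradient methods (cf. [16]). Integrating
$$\frac d{ds}\,\tfrac12\|p-q\|^2=\langle p-q,f\rangle-\langle p-q,u\rangle$$
over $(0,1)$ and substituting gives
$$\Theta(f)=\tfrac12\ell^2-\tfrac12\|p(1)-q\|^2-\int_0^1\langle p(s)-q,u(s)\rangle\,ds.\tag{19}$$

*(iii) Comparison.* The integrand in (19) equals $J(u(s))-\langle q,u(s)\rangle$, which is nonnegative. So (18) forces $p(1;f)=Pf$, and $u(s;f)\in N(Pf)$ for almost every $s\in(0,1)$. This holds for every $f$. By (3), $p(1/2;f)=P(f/2)$, and therefore
$$S(f/2)=\int_0^{1/2}u(s;f)\,ds\in N(Pf).$$
For $p\in K$, $n\in N(p)$ and $\eta>0$, take $f=2(p+\eta n)$. We obtain $n\in N(P(2p+2\eta n))$, that is, $\langle P(2p+2\eta n),n\rangle=J(n)$. Letting $\eta\to0$ gives (13) with $a=2$.

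Together with Section IV, this completes the proof of Theorem 1.

## References

[1] L. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Phys. D*, vol. 60, pp. 259–268, 1992.

[2] S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin, "An iterative regularization method for total variation based image restoration," *Multiscale Model. Simul.*, vol. 4, pp. 460–489, 2005.

[3] M. Burger, G. Gilboa, S. Osher, and J. Xu, "Nonlinear inverse scale space methods," *Commun. Math. Sci.*, vol. 4, no. 1, 2006.

[4] J. Xu and S. Osher, "Iterative regularization and nonlinear inverse scale space applied to wavelet-based denoising," *IEEE Trans. Image Process.*, vol. 16, pp. 534–544, 2007.

[5] H.-Y. Gao and A. G. Bruce, "WaveShrink with firm shrinkage," *Statist. Sinica*, vol. 7, pp. 855–874, 1997.

[6] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, pp. 894–942, 2010.

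[7] M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers, "Spectral decompositions using one-homogeneous functionals," *SIAM J. Imaging Sci.*, vol. 9, pp. 1374–1408, 2016.

[8] L. Bungert, M. Burger, A. Chambolle, and M. Novaga, "Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals," *Anal. PDE*, vol. 14, pp. 823–860, 2021. Numbering as in arXiv:1901.06979.

[9] E.-M. Brinkmann, M. Burger, J. Rasch, and C. Sutour, "Bias reduction in variational regularization," *J. Math. Imaging Vis.*, vol. 59, pp. 534–566, 2017.

[10] R. Gribonval and M. Nikolova, "A characterization of proximity operators," *J. Math. Imaging Vis.*, vol. 62, pp. 773–789, 2020.

[11] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. Amsterdam: North-Holland, 1973.

[12] I. Selesnick, "Total variation denoising via the Moreau envelope," *IEEE Signal Process. Lett.*, vol. 24, pp. 216–220, 2017.

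[13] K. Suzuki and M. Yukawa, "External division of two proximity operators: An application to signal recovery with structured sparsity," in *Proc. IEEE ICASSP*, 2024. See also K. Haishima, K. Suzuki, and K. Slavakis, arXiv:2602.11482.

[14] S. Goff, "Hermitian function matrices which commute with their derivative," *Linear Algebra Appl.*, vol. 36, pp. 33–40, 1981.

[15] T. Kato, *Perturbation Theory for Linear Operators*. Berlin: Springer, 1966.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003, pp. 928–936.
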